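# HOW MANY SLICES CAN CORRELATION PURSUIT AFFORD? A SHARP THRESHOLD FOR STEPWISE SELECTION IN INDEX MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we determine how the number of slices $H$ affects the sample size required by correlation pursuit (COP). We assume independent standard normal predictors, a fixed nondegenerate link, slices of equal size, and $\log n\ll\log p\ll n$. Selection is then governed by an explicit information quantity $\Delta$. When $\Delta$ is a fixed factor below $2\log p$ and the link is mildly regular, no stepwise procedure based on the between-slice and within-slice covariance matrices finds all the true predictors in a number of steps polynomial in $n$. When $\Delta$ is a fixed factor above $2\log p$, suitably tuned COP selects exactly the true predictors in single index models, whatever the shape of the coefficient vector. For multiple index models with $s=o(\log p/\log n)$ true predictors, another stepwise procedure attains the threshold. For a single index with $s$ coefficients of equal magnitude and squared profile correlation $\lambda$, the critical sample size is $2s\log p/\lambda$ when $H=o(\log p)$. With a fixed number $m$ of observations per slice, it rises to $4s^2\log p/\{(m-1)\lambda^2\}$.

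**Keywords:** variable selection; correlation pursuit; sliced inverse regression; number of slices; phase transition

## 1. Introduction

Many data sets have far more predictors than observations, and often nothing is known about the form in which the predictors affect the response. Index models give a standard framework for variable selection in this situation. Following Li (1991), let

$$Y=f(U,\zeta),\qquad U=\eta'X, \tag{1}$$

where $X\in\mathbb R^p$, $\eta$ is a $p\times K$ matrix, $f$ is unknown, and $\zeta$ is independent of $X$. The true predictors are those indexed by the set $T$ of nonzero rows of $\eta$, and we write $s=|T|$.

Zhong et al. (2012) proposed correlation pursuit (COP) for estimating $T$. It adds and deletes predictors according to their effect on the leading eigenvalues of sliced inverse regression (SIR). Their theory keeps the number of slices $H$ fixed. They also showed that refining the slices increases the population signal, noted that it makes the estimates less stable, and on the basis of simulations favored many slices with at least about 20 observations in each. Taken to its limit, this advice makes $H$ proportional to $n$. We ask how many slices a stepwise search can use before it needs more data, and how much more it then needs.

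Several results bear on this question. Zhong et al. (2012) and Jiang and Liu (2014) proved consistency of stepwise selection for $p=o(n^{1/2})$, and Yu et al. (2016) proved screening consistency of forward trace pursuit for exponentially large $p$. These results allow correlated predictors, but give only sufficient conditions. For independent normal predictors and one index with coefficients of equal magnitude, Neykov et al. (2016) showed that the optimal sample size has order $s\log p$ and can be attained with fixed $H$. For marginal screening with $H$ classes, Abramovich and Pensky (2019) showed that a noncentrality of order $\log p+(H\log p)^{1/2}$ suffices. In sparse principal component analysis, the order $s^2\log p$ is known for diagonal thresholding (Amini and Wainwright 2009), and Xu et al. (2025) gave sufficient sample sizes, up to constants, that depend on the decay of the coefficients. In linear regression, the constant in $2s\log p$ appears in the analysis of orthogonal matching pursuit by Fletcher and Rangan (2012).

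We obtain matching necessary and sufficient conditions, including the constant, for $2\le H\le n/2$. The predictors are assumed to be independent and normal, with $\log n\ll\log p\ll n$. The necessary condition, which requires a mildly regular link, covers every stepwise procedure that uses the same matrices as COP. COP attains it when $K=1$. A likelihood ratio procedure attains it for every fixed $K$ when $s\log n=o(\log p)$. In the single index case, the answer to our question is that $o(\log p)$ slices cost nothing to first order, whereas a fixed number of observations per slice can make the required sample size quadratic in $s$.

Section 2 describes the procedures and defines the information quantity. Section 3 states the main results, and Section 4 applies them to the choice of tuning parameters. Section 5 discusses their limitations. All proofs are in the Appendix.

## 2. Correlation Pursuit with Many Slices

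### 2.1. Profile correlations and slicing

We order the $n$ observations by their responses and divide them into $H$ slices of size $m=n/H\ge2$. Put

$$N=n-1,\qquad n_1=H-1,\qquad n_2=n-H,\qquad \gamma=n_1/N<1/2,\qquad L=\log p .$$

Bold letters denote centered data matrices. Their columns lie in the $N$-dimensional space of vectors with sum zero. On this space, let $P_1$ be the projection onto the vectors that are constant within slices, and let $P_2=I-P_1$. Then $P_i$ has rank $n_i$.

For a set $A$ of predictors, the between-slice and within-slice matrices are $W_i(A)=\mathbf X_A'P_i\mathbf X_A$, $i=1,2$. The estimated squared profile correlations $\hat\lambda_1^A\ge\hat\lambda_2^A\ge\cdots$ are the eigenvalues of $(\mathbf X_A'\mathbf X_A)^{-1}W_1(A)$, with $\hat\lambda_1^\varnothing=0$. The divisors used by Zhong et al. (2012) multiply these eigenvalues by $1-1/n$, which affects none of our asymptotic results.

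**Condition 1 (Design Condition).** $X\sim N(0,I_p)$ and $\eta'\eta=I_K$. The number $K$, the link $f$ and the law of $\zeta$ do not depend on $n$, and $Y$ has a continuous distribution.

**Condition 2 (Coverage Condition).** Either $H\to\infty$ and $\Lambda=\operatorname{var}E(U\mid Y)$, or $H$ is fixed and $\Lambda$ is defined in the same way with $Y$ replaced by its population slice. All eigenvalues of $\Lambda$ lie in $(0,1)$.

**Condition 3 (Dimension Condition).** $s\le n$, $\log n=o(L)$ and $L=o(n)$.

### 2.2. Stepwise procedures

Write $A+t=A\cup\{t\}$. COP measures the contribution of $X_t$ by $\sum_{k\le K}\mathrm{COP}_k^{A+t}$, where

$$\mathrm{COP}_k^{A+t}=\frac{n(\hat\lambda_k^{A+t}-\hat\lambda_k^A)}{1-\hat\lambda_k^{A+t}} .$$

It starts from $K+1$ randomly chosen predictors. Each iteration adds the predictor with the largest contribution if that contribution exceeds $c_e$. It then deletes the selected predictor with the smallest contribution if that contribution is below $c_d$. The procedure stops when neither step changes the set.

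For the lower bound we consider a larger class. Attach an independent uniform label to each predictor. A *stepwise procedure* builds a list of predictors in stages. At each stage, with current list $A$, every unlisted predictor $t$ receives a score, and the one with the highest score is appended. Ties are broken by the labels. The score may be any measurable function, common to all candidates, of $W_1(A+t)$, $W_2(A+t)$ and the labels in $A+t$, arranged in the order of the list. The output may be any subset of the final list.

COP belongs to this class for all thresholds, with one stage per iteration after initialization. Indeed, each predictor that it adds is either already listed or the best unlisted candidate. The class also contains the first-order procedure of Jiang and Liu (2014) and SIR-based forward trace pursuit. Several runs can be concatenated, so choosing among COP outputs over a fixed grid of thresholds is covered as well.

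### 2.3. The information in a subset

Let $\Gamma_i=\mathbf U'P_i\mathbf U/n_i$ and $\Sigma_i=I+\eta(\Gamma_i-I)\eta'$. Given the values of $U$ and $Y$, the principal submatrix $\Sigma_{i,A}$ is the expectation of $W_i(A)/n_i$. Define

$$\Phi(A)=\sum_{i=1}^2n_i\{\operatorname{tr}\Sigma_{i,A}-|A|-\log\det\Sigma_{i,A}\},\qquad 
\Delta=\min_{A\subsetneq T}\ \max_{j\in T\setminus A}\{\Phi(A+j)-\Phi(A)\}. \tag{2}$$

Thus $\Delta$ is the best available gain at the hardest point of the search. It is random only through the two $K\times K$ matrices $\Gamma_i$.

When $K=1$, write $\beta$ for $\eta$ and $\lambda$ for $\Lambda$, and number the true predictors so that $|\beta_1|\ge\cdots\ge|\beta_s|$. Put $b_j=\lambda\beta_j^2$, $r_j=b_1+\cdots+b_j$ and $r_0=0$. Define

$$\phi(r)=-n_2\log(1-r)-n_1\log\Big(1+\frac{n_2}{n_1}r\Big),\qquad 
\Delta_1=\min_{1\le j\le s}\{\phi(r_j)-\phi(r_{j-1})\}, \tag{3}$$

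with $\phi(r)=0$ for $r<0$. The first term of $\phi$ has the form of the likelihood ratio statistic in linear regression. The second is the cost of estimating the transformation of $Y$ from the slices.

**Proposition 2.1.** *Under Conditions 1 and 2,*

$$\Gamma_1=I+(n_2/n_1)\{\Lambda+o_P(1)\},\qquad \Gamma_2=I-\Lambda+o_P(1).$$

*If $K=1$, then $\Delta/\Delta_1\to1$ in probability.*

The first assertion is the familiar bias formula for SIR with small slices (Hsing and Carroll 1992, Zhu and Ng 1995). We include a short proof under our conditions.

## 3. Theoretical Properties

### 3.1. Null distributions of the test statistics

The first result holds in finite samples and for every $H$.

**Theorem 3.1.** *Suppose that $\mathbf X_A$ has rank $d=|A|<N$, and that $X_t$ is a linear function of $X_A$ plus a nondegenerate normal error independent of $(X_A,Y)$. Let*

$$q(z)=z^{n_1-d}(1-z)^{n_2-d}\prod_{i=1}^d(z-\hat\lambda_i^A).$$

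*Conditionally on $\mathbf X_A$ and the responses, for $\hat\lambda_1^A<y<x<1$,*

$$P(\hat\lambda_1^{A+t}\ge x)\le\{q(x)/q(y)\}^{1/2}.$$

This bound explains the form of $\phi$. At $z=\gamma+(1-\gamma)r$, the function $-n_1\log z-n_2\log(1-z)$ equals $\phi(r)$ plus a constant.

**Theorem 3.2.** *Let $A\supseteq T$ and $t\notin A$. Suppose that the law of $(X_{A+t},Y)$ is fixed, that $X_{A+t}$ is normal with any nonsingular covariance, that $\operatorname{var}(U)=I$, and that $Y$ is continuous. Assume Condition 2, with distinct eigenvalues $\lambda_1>\cdots>\lambda_K$, and let $\gamma\to\gamma_0$. Then*

$$(\mathrm{COP}_k^{A+t})_{k\le K}\xrightarrow{D}(\tau_kZ_k^2)_{k\le K},\qquad \tau_k=1+\frac{\gamma_0}{(1-\gamma_0)\lambda_k},$$

*where the $Z_k$ are independent standard normal variables.*

In this setting, the $\chi^2_K$ limit obtained by Zhong et al. (2012) for fixed slices therefore persists if and only if $H=o(n)$.

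### 3.2. The selection threshold

Fix $0<\varepsilon<1$. The lower bound needs one more condition.

**Condition 4 (Regularity Condition).** Let $Z_0\sim N(0,I_K)$ be independent of $(U,Y)$. For some $c,C>0$ and all $0<\delta<1$, the total variation distance between the laws of $(U,Y)$ and $(U+\delta Z_0,Y)$ is at most $C\delta^c$.

This holds whenever the joint density of $(U,Y)$ has an integrable gradient in $u$. An example is $Y=g(U)+\zeta$ with normal errors, where $g$ is continuously differentiable and $E\|\nabla g(U)\|<\infty$.

**Theorem 3.3.** *Assume Conditions 1–4. For every stepwise procedure with at most $p^{\varepsilon/8}$ stages,*

$$P\{\Delta\le(2-\varepsilon)\log p\ \text{ and the final list contains }T\}\to0 .$$

*If $K=1$ and $\phi(r_k)-\phi(r_{k-1})\le(2-\varepsilon)\log p$, then with probability tending to one none of $X_k,\ldots,X_s$ is ever listed.*

Under Condition 3, $p^{\varepsilon/8}$ exceeds every fixed power of $n$. Polynomially many deletions, restarts or irrelevant additions therefore cannot overcome the bound.

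For $K=1$, define the bias-corrected eigenvalue, its gain and the inflation factor by

$$\rho^A=\frac{\hat\lambda_1^A-\gamma}{1-\gamma},\qquad G(A,t)=\phi(\rho^{A+t})-\phi(\rho^A),\qquad \tau=1+\frac{\gamma}{(1-\gamma)\lambda}.$$

**Theorem 3.4.** *Assume Conditions 1–3, $K=1$ and $\Delta_1\ge(2+\varepsilon)\log p$. Take $c_e=(2+\varepsilon/2)\tau\log p$ and $c_d=\log p$. With probability tending to one, COP stops within $O(n/\log p)$ iterations and outputs exactly $T$. The same holds if $G$ replaces the COP statistic and $c_e=(2+\varepsilon/2)\log p$.*

Together, these theorems show that COP is optimal to first order among stepwise procedures in the single index case, separately for each coefficient vector and each number of slices.

For general $K$, let $R$ be the residual sum of squares from regressing $\mathbf X_t$ on $\mathbf X_A$. Let $R_i$ be that from regressing $P_i\mathbf X_t$ on $P_i\mathbf X_A$. Define

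$$\mathrm{LR}(A,t)=-\sum_{i=1}^2n_i\log\Big(\frac{R_i/n_i}{R/N}+\frac1n\Big).$$

Apart from the term $1/n$, this is the increment of the classical statistic for testing equality of two covariance matrices (Box 1949), applied to $W_1$ and $W_2$.

**Theorem 3.5.** *Assume Conditions 1–3 and $s\log n=o(\log p)$. Starting from the empty set, add the maximizer of $\mathrm{LR}(A,t)$ as long as the maximum exceeds $(2+\varepsilon/2)\log p$. The output $\hat T$ satisfies*

$$P\{\Delta\ge(2+\varepsilon)\log p\ \text{ and }\ \hat T\ne T\}\to0 .$$

This is a stepwise procedure in the sense of Section 2.2, and it does not use the value of $K$.

## 4. Implementation Issues

### 4.1. The choice of $H$

Throughout this subsection, $K=1$. Let $\Delta_0=n\min_j\log\{(1-r_{j-1})/(1-r_j)\}$.

**Proposition 4.1.** *Assume Conditions 1–3. For every $H$, $\Delta_1\le\Delta_0$. If $H=o(\log p)$ and $\Delta_0\ge\log p$, then $\Delta_1/\Delta_0\to1$.*

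The quantity $\Delta_0$ increases with $\lambda$, and $\lambda$ is largest when $H\to\infty$. Hence any choice with $H\to\infty$ and $H=o(\log p)$ is optimal to first order for all coefficient vectors at once. The next result shows that the range $o(\log p)$ cannot be enlarged.

**Corollary 4.1.** *Assume Conditions 1–4 and $|\beta_j|=s^{-1/2}$ for $j\in T$. Define $n^*$ as follows.*

*(a) If $H/\log p\to\alpha\in[0,\infty)$, let $n^*=x_\alpha s\log p/\lambda$. Here $x_0=2$, and for $\alpha>0$ the number $x_\alpha>2$ solves $x-\alpha\log(1+x/\alpha)=2$.*

*(b) If $H/\log p\to\infty$, let*

$$n^*=\frac{4s^2\log p}{(m-1)\lambda^2}.$$

*If $\liminf n/n^*>1$, then COP with suitable thresholds outputs $T$ with probability tending to one. If $\limsup n/n^*<1$, then any stepwise procedure with a number of stages polynomial in $n$ lists no true predictor, with probability tending to one.*

For example, $x_1\approx3.51$ and $x_{10}\approx7.72$. When $\log p\ll H\ll n$, the boundary in (b) can be written as $n=2s(H\log p)^{1/2}/\lambda$. With 20 observations per slice, it is $n=4s^2\log p/(19\lambda^2)$.

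For equal coefficients the first step is the hardest, because no selected predictor yet indicates the transformation of $Y$. Larger leading coefficients ease this difficulty. If $m$ is fixed and $\beta_j^2\propto j^{-a}$ with $0\le a<1$, then $\Delta_1\asymp n\min_jb_jr_j$. The critical sample size thus has order $s^{\max(2-2a,1)}\log p$. Xu et al. (2025) found these exponents sufficient for estimating a sparse principal component. Here they are also necessary for stepwise selection, and (3) supplies the constant.

### 4.2. The choice of $c_e$ and $c_d$

With $m$ fixed, Theorem 3.2 gives $\tau_k=1+1/\{(m-1)\lambda_k\}$, so thresholds taken from $\chi^2_K$ quantiles are too liberal. For $m=20$ and $\lambda_k=0.2$, the factor is $1.26$. When $K=1$, the statistic $G$ removes this dependence on the unknown $\lambda$ from Theorem 3.4. It is computed from the same eigenvalues as COP.

## 5. Discussion

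In the setting studied here, the number of slices that a stepwise search can afford is determined by the number of candidate predictors. The loss from using too many slices arises because $W_1$ and $W_2$ ignore the order of the slices. Procedures that smooth across adjacent slices, or that use slice-specific covariances, lie outside Theorem 3.3.

The results have three main limitations. First, the thresholds are proved for independent normal predictors. Second, they are first-order limits with $\log n=o(\log p)$, and we have not examined their accuracy at moderate sample sizes. Third, for $K\ge2$ the lower bound applies to COP, but we have shown attainment only for the procedure of Theorem 3.5 and under its sparsity restriction.

## Appendix

The letters $c$ and $C$ denote positive constants, and "with high probability" means with probability tending to one. Under Condition 1,

$$\mathbf X=\mathbf U\eta'+\mathbf Z\Pi,\qquad \Pi=I-\eta\eta',$$

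where $\mathbf Z$ is a standard normal $N\times p$ matrix independent of the values of $(U,Y)$.

Put $Q=(P_1-\gamma I)/n_2$. Then $\operatorname{tr}Q=0$, $\|Q\|=1/N$ and $\|Q\|_F^2=\gamma/n_2$. Let $S=\mathbf X'\mathbf X/N$ and

$$M=\mathbf X'Q\mathbf X=\eta(\mathbf U'Q\mathbf U)\eta'+\eta\xi'+\xi\eta'+\Pi\mathbf Z'Q\mathbf Z\Pi,\qquad \xi=\Pi\mathbf Z'Q\mathbf U. \tag{4}$$

The eigenvalues of $S_A^{-1}M_A$ are $(\hat\lambda_i^A-\gamma)/(1-\gamma)$.

### A.1 PROOF OF PROPOSITION 2.1

Since $\mathbf U'\mathbf U/N\to I$, the first assertion follows from

$$\mathbf U'P_1\mathbf U/N=\gamma I+(1-\gamma)\Lambda+o_P(1),\quad\text{or equivalently}\quad \mathbf U'Q\mathbf U=\Lambda+o_P(1). \tag{5}$$

For fixed $H$, this follows from the law of large numbers and the consistency of sample quantiles.

Let $H\to\infty$. By polarization we may take $U$ to be scalar. Centering changes the quadratic form by $O_P(1)$, so we work with the slice-averaging projection $\bar P$ on $\mathbb R^n$. Write $U=g(V)+e$, where $V$ is the probability transform of $Y$ and $E(e\mid Y)=0$. We also use $g$ and $e$ for the vectors of sample values.

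If $g$ is Lipschitz on $[0,1]$, then $\|(I-\bar P)g\|^2\le Cn/H$. Approximation in $L^2$ gives $\|(I-\bar P)g\|^2=o_P(n)$ in general. Hence $g'\bar Pg/n\to\lambda$ and $g'\bar Pe/n\to0$ in probability.

Given the responses, $e'\bar Pe$ has mean $m^{-1}\sum_iE(e_i^2\mid Y_i)$ and variance at most $3\sum_iE(e_i^4\mid Y_i)=O_P(n)$. Thus $e'\bar Pe/n=(1-\lambda)/m+o_P(1)$. Since $1/m-\gamma\to0$, (5) follows.

When $K=1$, we have $\Phi(A)=F(\|\beta_A\|^2)$, where

$$F'(w)=\sum_i\frac{n_ia_i^2w}{1+a_iw},\qquad a_i=\Gamma_i-1 .$$

Replacing $(a_1,a_2)$ by $(n_2\lambda/n_1,-\lambda)$ changes $F'$ by a factor $1+o_P(1)$, uniformly on $(0,1]$, and turns $F(w)$ into $\phi(\lambda w)$. All increments of $\Phi$ therefore agree with those of $\phi(\lambda\|\beta_A\|^2)$ up to this factor.

If $k$ is the first index missing from $A$, the convexity of $\phi$ shows that the largest increment at $A$ is at least $\phi(r_k)-\phi(r_{k-1})$. Equality holds for $A=\{1,\ldots,k-1\}$. ∎

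### A.2 PROOF OF THEOREM 3.1

The argument uses a random secular equation of the kind studied by Forrester and Rains (2005). Let $\mathcal V$ be the column space of $\mathbf X_A$, and let $\Omega$ be the compression of $P_2$ to $\mathcal V^\perp$. After scaling, the projection $w$ of $\mathbf X_t$ onto $\mathcal V^\perp$ is conditionally standard normal. The $\hat\lambda_i^A$ and $\hat\lambda_i^{A+t}$ are the eigenvalues of the compressions of $P_1$ to $\mathcal V$ and to $\mathcal V\oplus\operatorname{span}(w)$, respectively.

For $0<z<1$, we have $(z-P_1)^{-1}=(P_2-z)/\{z(1-z)\}$. If $z$ is not one of the $\hat\lambda_i^A$, the Schur complement of the $\mathcal V$ block of $z-P_1$ is therefore $z(1-z)(\Omega-z)^{-1}$. Taking determinants gives

$$|\det(z-\Omega)|=|q(z)|,\qquad 
\frac{\prod_i(z-\hat\lambda_i^{A+t})}{\prod_i(z-\hat\lambda_i^A)}=z(1-z)\frac{w'(\Omega-z)^{-1}w}{\|w\|^2}. \tag{6}$$

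Since $x-P_1$ is positive definite on $\mathcal V$, the event $\hat\lambda_1^{A+t}\ge x$ is the event $w'(x-\Omega)^{-1}w\ge0$. By (6), $\Omega$ has no eigenvalue in $[y,x]$. Markov's inequality bounds the probability by

$$E\exp\Big\{\frac{x-y}{2}\,w'(x-\Omega)^{-1}w\Big\}=\Big\{\frac{\det(x-\Omega)}{\det(y-\Omega)}\Big\}^{1/2}=\Big\{\frac{q(x)}{q(y)}\Big\}^{1/2}.\qquad∎$$

### A.3 PROOF OF THEOREM 3.2

The eigenvalues depend only on column spaces. We may therefore standardize $X_A$ and replace $X_t$ by its standardized residual. By (4) and (5), for both $A$ and $A+t$ the first $K$ eigenvalues converge to $\mu_k=\gamma_0+(1-\gamma_0)\lambda_k$, and the others converge to $\gamma_0$.

By (6), the eigenvalues of $\Omega$ in $(0,1)$ are the $\hat\lambda_i^A$ in that interval. The eigenvalues $0$ and $1$ have multiplicities $n_1+O(1)$ and $n_2+O(1)$. Let $Z_k$ be the coordinate of $w$ along the eigenvector for $\hat\lambda_k^A$. These coordinates are independent and standard normal.

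Since $Z_k\ne0$ almost surely, (6) shows that, with high probability, $x=\hat\lambda_k^{A+t}$ differs from every $\hat\lambda_i^A$ and solves $w'(x-\Omega)^{-1}w=0$. Hence

$$\frac{Z_k^2}{n(x-\hat\lambda_k^A)}=\frac{1-\gamma_0}{1-\mu_k}-\frac{\gamma_0}{\mu_k}+o_P(1)=\frac{\mu_k-\gamma_0}{\mu_k(1-\mu_k)}+o_P(1).$$

The result follows because $\mu_k/(\mu_k-\gamma_0)=\tau_k$. ∎

### A.4 PROOF OF THEOREM 3.3

We begin with a concentration lemma. Condition on the values of $(U,Y)$, and choose an orthonormal basis adapted to $P_1$ and $P_2$. Each data matrix then splits into two blocks, with $n_1$ and $n_2$ rows. For $0\le\delta\le1$, let $\mathbb P_{\mathbf U}$ be the law under which the rows of $\mathbf X-\mathbf U\eta'$ are independent $N(0,\Pi_\delta)$, where $\Pi_\delta=\Pi+\delta^2\eta\eta'$. Put $\Sigma_i^\delta=\Pi_\delta+\eta\Gamma_i\eta'$, and define $\Phi^\delta$ by (2) with these matrices.

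For $j\notin A$, let $\sigma_i^2$ be the residual variance of $X_j$ given $X_A$ under $N(0,\Sigma_i^\delta)$. Let $c_i'X$ be the standardized residual, and let $e_j$ be the $j$th coordinate vector. Define

$$2\ell(A,j)=\sum_{i=1}^2\big\{\|\mathbf X^{(i)}e_j\|^2-\|\mathbf X^{(i)}c_i\|^2-n_i\log\sigma_i^2\big\}.$$

If the rows of block $i$ were independent $N(0,\Sigma_i^\delta)$, then $\ell$ would be the log likelihood ratio of $\mathbf X_j$ given $\mathbf X_A$ against independent standard normal noise.

**Lemma A.1.** *Suppose that the $\Gamma_i$ are nonsingular, and let $\mu=\Phi^\delta(A+j)-\Phi^\delta(A)$. For an absolute constant $C$ and all $x>0$,*

$$\mathbb P_{\mathbf U}\{|2\ell(A,j)-\mu|>C\sqrt{\mu x}+2x\}\le2e^{-x}.$$

*Proof.* Write $(\Sigma_i^\delta)_{jj}=v_i+\sigma_i^2$ and $k_i=v_i+\sigma_i^2-1-\log\sigma_i^2$. Since $E\,\mathbf X^{(i)\prime}\mathbf X^{(i)}=n_i\Sigma_i^\delta$, we have $E(2\ell)=\sum_in_ik_i=\mu$.

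Put $F_i=e_je_j'-c_ic_i'$. We have $\Pi_\delta\preceq I$, $\Pi_\delta\preceq\Sigma_i^\delta$ and $c_i'\Sigma_i^\delta c_i=1$. Thus $2\ell$ is a polynomial of degree two in standard normal variables, whose quadratic part has operator norm at most one. Its variance is

$$\sum_in_i\{2\operatorname{tr}(\Pi_\delta F_i)^2+4\operatorname{tr}(\Pi_\delta F_i\eta\Gamma_i\eta'F_i)\}\le4\sum_in_i\operatorname{tr}(\Pi_\delta F_i\Sigma_i^\delta F_i).$$

If $v_i+\sigma_i^2\le4$, the last trace is at most

$$\operatorname{tr}(\Sigma_i^\delta F_i)^2=(v_i+\sigma_i^2-1)^2+2v_i\le Ck_i .$$

Otherwise, the triangle inequality for $\|\Pi_\delta^{1/2}F_i(\Sigma_i^\delta)^{1/2}\|_F$ bounds it by $\{(v_i+\sigma_i^2)^{1/2}+1\}^2\le Ck_i$. Hence $\operatorname{var}(2\ell)\le C\mu$. Diagonalizing the quadratic part gives

$$\log Ee^{\omega(2\ell-\mu)}\le\frac{\omega^2\operatorname{var}(2\ell)}{2(1-2|\omega|)},\qquad|\omega|<1/2,$$

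and Chernoff's bound completes the proof. ∎

*Step 1: smoothing.* Take $\delta=n^{-C_1}$, where $C_1\ge3$ is large. By Condition 4, adding independent $N(0,\delta^2I)$ noise to each value of $U$, while keeping the responses, changes the law of the sample by $o(1)$ in total variation. Given the original values of $(U,Y)$, the perturbed predictors have law $\mathbb P_{\mathbf U}$.

With high probability, $cI\preceq\Gamma_i\preceq CnI$. The perturbed matrices differ from $\Gamma_i+\delta^2I$ by $O_P(n\delta)$, and $\Phi(A)$ has gradient $O(n)$ in these matrices, uniformly in $A$. The perturbed information is therefore $\Phi^\delta(A)+o_P(1)$, uniformly in $A$.

It now suffices to fix such a $\mathbf U$ and a set $B\subsetneq T$ with

$$\Phi^\delta(B+j)-\Phi^\delta(B)\le(2-\varepsilon+o(1))L\quad\text{for all }j\in T\setminus B, \tag{7}$$

and to show that, under $\mathbb P_{\mathbf U}$, no member of $T\setminus B$ is listed with high probability. For the second assertion of the theorem, Section A.1 shows that $B=\{1,\ldots,k-1\}$ satisfies (7).

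*Step 2: comparison with a two-sample normal model.* Let $\tilde{\mathbf U}$ have independent $N(0,\Gamma_i)$ rows in block $i$, and let $\mathbb Q=E\,\mathbb P_{\tilde{\mathbf U}}$. Under $\mathbb Q$, the rows of $\mathbf X^{(i)}$ are independent $N(0,\Sigma_i^\delta)$. We claim that every event $\mathcal E$ determined by $W_1$, $W_2$ and the labels satisfies

$$\mathbb P_{\mathbf U}(\mathcal E)\le n^C\,\mathbb Q(\mathcal E)+n^{-3}. \tag{8}$$

To see this, write $\mathbf U^{(i)}=O_i\sqrt{n_i}\,\Gamma_i^{1/2}$ and $\tilde{\mathbf U}^{(i)}=\tilde O_i\Theta_i\Gamma_i^{1/2}$. Here $O_i$ and $\tilde O_i$ have orthonormal columns, and $\Theta_i$ is the $K\times K$ triangular factor in Bartlett's decomposition. Its entries are independent, with $\chi_{n_i-k+1}$ laws on the diagonal and standard normal laws above it. Their densities are bounded below near the corresponding entries of $\sqrt{n_i}I$. With probability at least $n^{-C}$, every entry of both $\Theta_i-\sqrt{n_i}I$ is therefore at most $\delta n^{-4}$ in absolute value.

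Rotating either block does not change $\mathbb P_{\tilde{\mathbf U}}(\mathcal E)$, so we may replace $\tilde O_i$ by $O_i$. On the event just described, $\|\tilde{\mathbf U}-\mathbf U\|_F\le\delta n^{-3}$. Since $\Pi_\delta\succeq\delta^2I$, the two normal laws are then within $n^{-3}$ in total variation. This proves (8).

*Step 3: exchangeability.* For $j\in T\setminus B$, let $\mathcal E_j$ be the event that $j$ is listed when the procedure is run only on $B\cup\{j\}\cup T^c$. If $j$ is the first member of $T\setminus B$ listed in the full run, then $\mathcal E_j$ occurs. This is because removing candidates that have not yet won changes none of the stages up to that point.

Let $\mathbb Q_0$ be obtained from $\mathbb Q$ by replacing $\mathbf X_j$ with independent standard normal noise. Under $\mathbb Q_0$, the $p-s+1$ predictors in $T^c+j$ are exchangeable given $\mathbf X_B$. Hence $\mathbb Q_0(\mathcal E_j)\le p^{\varepsilon/8}/(p-s+1)$. For the reduced data, $d\mathbb Q/d\mathbb Q_0=e^{\ell(B,j)}$, so

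$$\mathbb Q\{\mathcal E_j,\ \ell(B,j)\le(1-\varepsilon/4)L\}\le2p^{-\varepsilon/8}.$$

Inequality (8) applies to this event. By (7) and Lemma A.1 with $x=3\log n$, the $\mathbb P_{\mathbf U}$-probability that $\ell(B,j)>(1-\varepsilon/4)L$ is at most $2n^{-3}$. Therefore

$$\mathbb P_{\mathbf U}(\mathcal E_j)\le3n^{-3}+2n^Cp^{-\varepsilon/8}.$$

Summing over at most $n$ indices $j$ completes the proof. ∎

### A.5 PROOF OF THEOREM 3.4

With high probability, the initial pair $A_0$ is disjoint from $T$. We first analyze COP restricted to $T_+=T\cup A_0$, and then show that the full run coincides with the restricted run. This device was used for orthogonal matching pursuit by Tropp and Gilbert (2007) and Fletcher and Rangan (2012).

Fix $\bar\lambda\in(\lambda,1)$. We have $\phi'(r)=n_2r/[(1-r)\{\gamma+(1-\gamma)r\}]$. Uniformly on $(0,\bar\lambda]$, it follows that

$$\phi(r)\asymp r\phi'(r)\asymp\frac{nr^2}{\gamma+r},\qquad 0\le\frac{r\phi''(r)}{\phi'(r)}\le C. \tag{9}$$

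The hypothesis and convexity give

$$\phi(r_j)\ge2jL,\qquad b_j\phi'(r_j)\ge(2+\varepsilon)L. \tag{10}$$

In particular, $s\le Cn/L$ and $b_s\ge cL/n$. Write $r(A)=\lambda\|\beta_A\|^2$.

*Step 1: uniform estimates.* Restrict all matrices to $T_+$, and put $\Xi=M-\lambda\beta\beta'$. With high probability, $\|S-I\|=o(1)$ and, simultaneously for all $D\subseteq T_+$,

$$\|\Xi_D\|\le o(1)\,r(D)+C\sqrt{\frac{\{\gamma+r(D)\}|D|\log n}{n}}+C\,\frac{|D|\log n}{n}.$$

The first term of (4) is handled by (5), and the next two by $\|\xi\|_\infty\le C(\log n/n)^{1/2}$. For the last term, a normal quadratic form with matrix $Q$ exceeds $2\|Q\|_F\sqrt x+2\|Q\|x$ in absolute value with probability at most $2e^{-x}$. Take $x=C|D|\log n$, and apply a union bound over $D$ and over a $1/4$-net of its unit sphere with at most $9^{|D|}$ points.

By (9) and $\log n=o(L)$, we obtain the following implication, uniformly for $0<u\le\bar\lambda$:

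$$r(D)\le Cu\ \text{ and }\ |D|L\le C\phi(u)\quad\Longrightarrow\quad\|\Xi_D\|=o(u). \tag{11}$$

In that case $\rho^D=r(D)+o(u)$, and the other eigenvalues of $S_D^{-1}M_D$ are $o(u)$. Taking $D=T_+$ and $u=\lambda$ shows that $\rho^A\le\lambda+o(1)$ for all $A\subseteq T_+$.

Call a nonempty set $A\subseteq T_+$ *regular* if $\phi(\rho^A)\ge(|A|-2)L$. If $A$ is regular and $|A|\ge3$, then (11) applies with $u=\max\{r(A),\rho^A\}$. Hence $\rho^A=(1+o(1))r(A)$, the other eigenvalues are $o(\rho^A)$, and $|A|L\le C\phi(r(A))$.

*Step 2: sets containing $T$.* There are four sets $D$ with $T\subseteq D\subseteq T_+$, and all are regular. For each, let $\hat\beta=a(\beta+w)$ be the leading eigenvector, where $\hat\beta'S\hat\beta=1$, $a>0$ and $w\perp\beta$. By (11), $a=1+o(1)$. Within $D$, the eigenvalue equation gives

$$\Pi(\rho^DS-M)\Pi w=\xi-\rho^D\,\Pi\mathbf Z'\mathbf U/N .$$

The operator on the left is $\lambda I+o(1)$ on $\beta^\perp$, so $\|w\|=O_P\{(|D|/n)^{1/2}\}$. The law of $w$ is invariant under orthogonal maps that fix $\beta$. Its direction is therefore uniform in $\beta^\perp$, and $\|w\|_\infty=O_P\{(\log n/n)^{1/2}\}$. With high probability,

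$$\hat\beta_j=(1+o(1))\beta_j\ \text{ uniformly for }j\in T,\qquad \hat\beta_t^2=o(L/n)\ \text{ for }t\in A_0. \tag{12}$$

From now on we work on the event where all these estimates hold. It depends only on $A_0$, the predictors in $T_+$ and the responses.

Let $A\subset D$, let $v$ be the leading eigenvector for $A$ with $v'Sv=1$, and put $c_0=\hat\beta'Sv$. The eigenvalue gap for $D$ is $\lambda+o(1)$, and $1-c_0^2=(\hat\beta-c_0v)'S(\hat\beta-c_0v)$. Consequently,

$$\rho^D-\rho^A\ge(\lambda-o(1))(1-c_0^2)\ge(\lambda-o(1))\|\hat\beta_{D\setminus A}\|^2. \tag{13}$$

The outer inequality also holds when $A$ is empty. For $t\in A_0\cap D$, the trial vector $\hat\beta-\hat\beta_te_t$ gives $\rho^D-\rho^{D-t}\le C\hat\beta_t^2$. By (9), (12), (13) and convexity,

$$G(D-j,j)\ge(1-o(1))\{\phi(\lambda)-\phi(\lambda-b_j)\}>2L\quad(j\in T), \tag{14}$$

whereas the COP statistic of each $t\in A_0\cap D$ is $o(L)$.

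*Step 3: progress.* We claim that for every regular $A\not\supseteq T$, some $j\in T\setminus A$ satisfies

$$G(A,j)\ge(2+3\varepsilon/4)L. \tag{15}$$

Let $k$ be the first index in $T\setminus A$, and put $r=r(A)\ge r_{k-1}$ and $\rho=\rho^A$. Fix a small constant $\theta>0$.

Suppose first that $b_k\ge\theta r$. Then (11) applies to $A$ and $A+k$ with $u=r+b_k$, and its errors are $o(b_k)$. By (9),

$$G(A,k)=(1+o(1))\{\phi(r+b_k)-\phi(r)\}.$$

Convexity now gives (15).

Suppose instead that $b_k<\theta r$. Then $r\ge b_1$, so $\phi(r)\ge2L$. Form a set $J$ by taking the indices of $T\setminus A$ in increasing order, stopping when $r(J)\ge\theta r$ or when none remain. Then $r(J)\le2\theta r$, and $r_j\le r+r(J)$ for $j\in J$. By (9) and (10), $|J|L\le C\phi(r)$. Thus (11) applies to $D=A\cup J$ with $u=r$.

In particular, $\rho=r+o(r)$, and the leading eigenvector for $A$ may be taken as $v=\beta_A/\|\beta_A\|+o(1)$. Put $g=(M-\rho S)v$, so that $g_A=0$. We show that

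$$\|g_J\|^2\ge(1-o(1))\,r\,r(J). \tag{16}$$

If $r(J)\ge\theta r$, this follows from $g_J=\lambda\|\beta_A\|\beta_J+o(r)$. Otherwise $J=T\setminus A$, so Step 2 applies to $D$, and $c_0^2=(1+o(1))r/\lambda$. We have $\hat\beta_J'g_J=\hat\beta'g=(\rho^D-\rho)c_0$. The Cauchy–Schwarz inequality, (12) and (13) then give (16).

By (16), some $j\in J$ has $g_j^2\ge(1-o(1))rb_j$. Set

$$x=\rho+(1-\theta)b_j,\qquad z=v+\operatorname{sign}(g_j)(b_j/r)^{1/2}e_j .$$

Since $(Sv)_j=o(1)$ and $M_{jj}-xS_{jj}\ge-(1+o(1))r$,

$$z'(M-xS)z\ge-(1-\theta)b_j+2b_j-b_j-o(b_j)>0 .$$

Thus $\rho^{A+j}\ge x$. By (9) and (10),

$$G(A,j)\ge(1-\theta)b_j\phi'(\rho)\ge(1-C\theta-o(1))(2+\varepsilon)L,$$

where $C$ does not depend on $\theta$. A sufficiently small $\theta$ gives (15).

*Step 4: the restricted run.* With $y=\hat\lambda_1^A$ and $x=\hat\lambda_1^{A+t}$,

$$G(A,t)=\int_y^x\frac{N(z-\gamma)_+}{z(1-z)}\,dz\le(1-\gamma/x)_+\,\mathrm{COP}_1^{A+t}. \tag{17}$$

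Within $T_+$, the factor $(1-\gamma/x)_+$ is at most one and at most $(1+o(1))/\tau$. Also, $G$ and the COP statistic rank the candidates for addition in the same order.

The initial set is regular. At a regular set not containing $T$, (15) and (17) show that the best addition is accepted and raises $\phi(\rho^A)$ by more than $2L$. A deletion lowers it by less than $c_d=L$. Regularity is therefore preserved, and the current set contains $T$ after at most $Cn/L$ iterations.

From that point, (14) prevents the deletion of a true predictor. The members of $A_0$ have statistics $o(L)$, so they are deleted and are not added again. The restricted run therefore stops at $T$.

*Step 5: the remaining predictors.* The restricted run is independent of the predictors outside $T_+$. Fix a set $A$ at which it attempts an addition, and fix $t\notin T_+$. Put $d=|A|$ and $\psi(z)=\phi\{(z-\gamma)/(1-\gamma)\}$. Apply Theorem 3.1 with

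$$y=\max(\hat\lambda_1^A,\gamma)+1/n,\qquad \psi(x)=\phi(\rho^A)+(2+\varepsilon/4)L .$$

Here $\psi(y)\le\phi(\rho^A)+C$. Because $L=o(n)$, we also have $x\le\gamma+(1-\gamma)\bar\lambda$. Moreover,

$$\log\frac{q(x)}{q(y)}\le-\{\psi(x)-\psi(y)\}+d\log\frac{1-y}{1-x}+\sum_{i=1}^d\log\Big(1+\frac{x-y}{y-\hat\lambda_i^A}\Big).$$

If $d\le2$, the last two terms are $O(\log n)$. If $d\ge3$, regularity and (9) give $x-y\le CL/\phi'(\rho^A)\le C\rho^A/d$. Step 1 gives $y-\hat\lambda_i^A\ge\rho^A/3$ for $i\ge2$, so the last two terms are again $O(\log n)$. Hence

$$P\{G(A,t)\ge(2+\varepsilon/4)L\}\le n^Cp^{-1-\varepsilon/8}.$$

By a union bound over $t$ and the $O(n/L)$ iterations, with high probability none of these events occurs.

If $A\not\supseteq T$, (15) then shows that no outside predictor is the best candidate. If $A\supseteq T$, both $\rho^A$ and $\rho^{A+t}$ equal $\lambda+o(1)$. The integral in (17) then gives $\mathrm{COP}_1^{A+t}=(1+o(1))\tau G(A,t)<c_e$. The full and restricted runs therefore coincide.

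When $G$ itself is the statistic, the same argument applies without the conversion factor $\tau$. ∎

### A.6 PROOF OF THEOREM 3.5

Put $x=s+2\log n=o(L)$. For $A\subsetneq T$ and $j\in T\setminus A$, we have $R\sim\chi^2_{N-|A|}$ and $\|\mathbf X_j\|^2-R\sim\chi^2_{|A|}$. A union bound over at most $s2^s$ pairs shows that, with high probability and uniformly, $R/N\le2$ and

$$N\log(R/N)=\|\mathbf X_j\|^2-N+O(x).$$

Use the notation of Lemma A.1 with $\delta=0$. With high probability $\sigma_i^2\ge c$, and least squares gives $R_i\le\sigma_i^2\|\mathbf X^{(i)}c_i\|^2$. Applying $\log z\le\log\sigma_i^2+z/\sigma_i^2-1$ to $z=R_i/n_i+R/(Nn)$ yields

$$\mathrm{LR}(A,j)\ge2\ell(A,j)-O(x).$$

Now apply Lemma A.1 to all these pairs. Outside an event of vanishing probability, $\Delta\ge(2+\varepsilon)L$ implies that every $A\subsetneq T$ has a true candidate with $\mathrm{LR}>(2+\varepsilon/2)L$.

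Next let $A\subseteq T$ and $t\notin T$, and condition on $\mathbf X_T$ and the responses. We can write $\|\mathbf X_t\|^2=V+R_1+R_2$, a sum of independent chi-squared variables. Here $V$ has at most $2s$ degrees of freedom, and $R_i$ has $\nu_i\ge n_i-s$. The event $\mathcal F=\{\|\mathbf X_t\|^2\le2n,\ R\ge N/2\}$ fails with probability at most $e^{-cn}$. On $\mathcal F$,

$$\mathrm{LR}(A,t)\le V+\sum_i\Big\{R_i-n_i-n_i\log\Big(\frac{R_i}{n_i}+\frac1{2n}\Big)\Big\}.$$

Direct integration gives $E(e^{V/2};V\le2n)\le(2n)^s$. If $\nu_i\ge1$ and $f_{\nu_i}$ is the chi-squared density, then

$$e^{(u-n_i)/2}\Big(\frac u{n_i}+\frac1{2n}\Big)^{-n_i/2}f_{\nu_i}(u)\le(2n)^{(s+1)/2}f_{\nu_i}(n_i)\Big(\frac{n_i}u\Big)^{1/2}.$$

The integral of the right side over $(0,2n]$ is at most $n^{Cs}$. If $\nu_i=0$, then $n_i\le s$, and the corresponding factor is at most $(2n)^{s/2}$. Hence $E(e^{\mathrm{LR}/2};\mathcal F)\le n^{Cs}$, and

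$$P\{\mathrm{LR}(A,t)>(2+\varepsilon/2)L\}\le n^{Cs}p^{-1-\varepsilon/4}+e^{-cn}.$$

The sum of these bounds over at most $p2^s$ pairs tends to zero. The procedure therefore adds only true predictors and stops at $T$. ∎

### A.7 PROOFS OF PROPOSITION 4.1 AND COROLLARY 4.1

Put $a_j=n_2\log\{(1-r_{j-1})/(1-r_j)\}$. Since $a_j\ge n_2b_j$,

$$a_j-n_1\log(1+a_j/n_1)\le\phi(r_j)-\phi(r_{j-1})\le a_j .$$

If $H=o(L)$ and $\Delta_0\ge L$, then $n_2/n\to1$ and $\min_ja_j/n_1\to\infty$. This proves the proposition.

For equal coefficients, convexity gives $\Delta_1=\phi(\lambda/s)$. Let $r_*$ solve $\phi(r_*)=2L$.

In case (a), $\phi(xL/n)/L\to x-\alpha\log(1+x/\alpha)$ for each $x>0$, where the limit is read as $x$ when $\alpha=0$. Thus $r_*\sim x_\alpha L/n$.

In case (b), $\phi(r)\sim n(m-1)r^2/2$ whenever $r=o(\gamma)$. Thus $r_*\sim2[L/\{n(m-1)\}]^{1/2}$, which is $o(\gamma)$ because $H/L\to\infty$.

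Finally, convexity and $\phi(0)=0$ give $\phi(ar_*)\ge2aL$ for $a>1$, and the reverse inequality for $a<1$. The corollary follows from Theorem 3.4 and from Theorem 3.3 with $k=1$. ∎
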